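# When can a decomposition method solve separable convex programs without a constraint qualification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the alternating direction method and its multi-block extensions rely on the existence of a Lagrange multiplier. We determine when some decomposition method converges under the sole assumption that a solution exists. A method may solve arbitrary convex subproblems on single blocks exactly, and may use unlimited memory, computation and randomization. For given ranges of the constraint matrices, the answer depends on a connectivity number $\kappa$. If $\kappa\le1$, a deterministic method converges on every solvable problem. If $\kappa\ge2$ and one block is given two extra uncoupled variables, every method fails to converge to a solution, with probability arbitrarily close to one, on some problem with compact sets and a linear objective. If unbounded sets are allowed, the same holds for convergence to the optimal value. For every $\kappa$, it remains possible to generate a sequence that has cluster points, all of which are solutions.

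**Keywords:** Alternating direction method, convex programming, separable structure, constraint qualification, oracle model

## 1 Introduction

Consider the separable convex programming problem

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are nonempty, closed and convex, and $A_i\in\mathbb R^{l\times n_i}$. We write $\theta^*$ for the optimal value and $\mathcal X^*$ for the solution set. The problem is *solvable* if $\mathcal X^*\neq\emptyset$.

The alternating direction method (ADM) minimizes the augmented Lagrangian of (1.1) one block at a time. It can diverge when $m\ge3$ [11]. He, Tao, Xu and Yuan [14] obtained convergence for every $m$ by adding a contractive step, and many other convergent schemes are now known, e.g. [9, 15].

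The standing assumption of [14] is only that (1.1) is solvable. The analysis there, however, measures distances to a primal-dual solution, whose existence does not follow from solvability. For example, minimize the first coordinate over the intersection of the unit discs centered at $(0,1)$ and $(0,-1)$. The origin is the solution, and there is no multiplier. The usual remedy is to assume a constraint qualification. We ask instead whether a better algorithm could do what was originally intended:

> *Is there a method that works with one block at a time and converges to a solution whenever a solution exists?*

Several results suggest that there might be. Dykstra-type methods compute the proximal point of a sum without a constraint qualification [3]. The ADM retains asymptotic guarantees on pathological problems with no duality gap [20]. In hierarchical minimization, slowly regularized methods approach a bounded solution set [8, 21], and converge under further conditions [1].

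The negative results known to us are of two kinds. Some concern particular algorithms [5, 11]. Others rule out reaching a prescribed accuracy in finite time, from inexact data [2] or with a given budget of first-order calls [24]. Neither kind excludes a method that converges, however slowly, on each problem. To settle the question we need a broad definition of a method.

**Definition 1.1** A *decomposition method* knows $A_1,\dots,A_m$ and $b$. In round $k$ it chooses a block $i$, a weight $\tau\in\{0,1\}$ and a closed convex function $\psi:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$, and poses the subproblem

$$\min\{\tau\theta_i(x_i)+\psi(x_i)\mid x_i\in\mathcal X_i\}.\tag{1.2}$$

The answer is "infeasible" if $\mathcal X_i\cap\operatorname{dom}\psi=\emptyset$. Otherwise it is the minimizer of least norm, together with the value of $\theta_i$ there. The method then outputs a point $x^k$, which need not be feasible.

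All choices may depend arbitrarily on the earlier answers and on a random seed. We require only that, on each problem of the class considered, every feasible subproblem posed has a minimizer, and that the block choices, answers and outputs are measurable in the seed.

This covers the ADM with any correction step, order of updates, penalty rule or proximal term. It also covers projections, Bregman steps, inner loops, averaging and restarts.

Let $V_i=\operatorname{range}A_i$ and $V_S=\sum_{i\in S}V_i$. Define

$$r(S)=\dim(V_S\cap V_{S^c}),\qquad \kappa(i,j)=\min_{S:\ i\in S,\ j\notin S}r(S),\qquad \kappa=\max_{i\ne j}\kappa(i,j).\tag{1.3}$$

Thus $r(S)$ counts the scalar quantities that couple the blocks in $S$ to the others. Our main result is the following dichotomy.

**Theorem 1.1** *Fix subspaces $V_1,\dots,V_m$ of $\mathbb R^l$. There is a decomposition method whose outputs converge to a solution of every solvable problem (1.1) with $\operatorname{range}A_i=V_i$, the dimensions $n_i$ being arbitrary, if and only if $\kappa\le1$.*

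The negative case is the usual one. It occurs, for instance, as soon as $l\ge2$ and two of the $A_i$ have full row rank. It persists for compact sets and a linear objective, where there is no duality gap. It also persists if the method is only required to succeed with a fixed positive probability.

Section 2 proves the negative result for two blocks joined by two equations. Section 3 treats general coupling and completes the proof of Theorem 1.1. Section 4 describes what can still be guaranteed and extends the negative result to other models of computation. Section 5 concludes.

## 2 The case with two separable parts

In this section we study

$$\min\{t\mid y-y'=0,\ \ (y,w)\in\mathcal X_1\subset\mathbb R^2\times\mathbb R^2,\ \ y'\in\mathcal X_2\subset\mathbb R^2\},\qquad w=(s,t).\tag{2.1}$$

The objective is known to the method. Only the two sets are unknown.

**Theorem 2.1** *Let $\varepsilon>0$.*

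1. *For every decomposition method defined on the solvable problems (2.1) with compact sets, there is such a problem on which*
$$\Pr(x^k\text{ converges to a solution})<\varepsilon.$$
2. *For every decomposition method defined on all solvable problems (2.1), there is such a problem on which*
$$\Pr\big(\limsup_k|\theta(x^k)-\theta^*|<1\big)<\varepsilon.$$
*In particular, $\Pr(\operatorname{dist}(x^k,\mathcal X^*)\to0)<\varepsilon$.*
3. *For every method as in assertion 2, there is a solvable problem (2.1) on which*
$$\Pr\big(\{x^k\}\text{ is bounded and has a cluster point in }\mathcal X^*\big)<\varepsilon.$$

The proof has two parts. We first construct sets for which the subproblems reveal only outer approximations of the feasible values of $w$. We then show that outer approximations do not suffice.

### 2.1 Outer approximations

Call a convex function of one variable *rational* if it is the maximum of finitely many affine functions with rational coefficients. We work in one of two settings.

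- **Compact setting.** Let $W=[0,1]^2$, and let $\mathcal H$ consist of the rational functions from $[0,1]$ to $[0,1]$. A *target* is a strictly positive member of $\mathcal H$.
- **Unbounded setting.** Let $W=[0,\infty)^2$, and let $\mathcal H$ consist of the nonincreasing rational functions on $[0,\infty)$ that are eventually zero. A *target* is a nonincreasing rational function that is eventually a positive constant.

Put

$$K(f)=\{(s,t)\in W\mid t\ge f(s)\}.$$

For a target $g$, the minimizers of $t$ over $K(g)$ form the nonempty set

$$M(g)=\operatorname{argmin}g\times\{\min g\}.$$

Let $\mathcal S$ be the set of sequences $h=(h_1,h_2,\dots)$ in $\mathcal H$ with $h_1\le h_2\le\cdots$. Give the countable set $\mathcal H$ the discrete topology. Then $\mathcal S$ is a closed subset of $\mathcal H^{\mathbb N}$ and is completely metrizable. We write $h\uparrow g$ if $h_k\to g$ pointwise. In that case $\bigcap_kK(h_k)=K(g)$.

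### 2.2 Hiding the feasible set

We use one property of the answers to (1.2):

**(P)** *If $\mathcal X_i$ is replaced by a closed convex subset that contains the returned point, the answer does not change. An answer "infeasible" is also unchanged on passing to a subset.*

The next construction is a resisting oracle in the sense of Nemirovski and Yudin [18], continued for infinitely many rounds.

**Lemma 2.1** *Fix a setting, a method as in the corresponding part of Theorem 2.1, and $\delta>0$. To each $h\in\mathcal S$ one can associate solvable problems $I_1,I_2,\dots$ of the form (2.1), with $I_k$ depending only on $h_1,\dots,h_k$, so that the following holds. If $h\uparrow g$ for a target $g$, there is a problem $I_\infty$ such that:*

1. *the feasible values of $w$ in $I_\infty$ form exactly the set $K(g)$;*
2. *with probability at least $1-\delta$, for all $k$ simultaneously, the first $k$ rounds on $I_\infty$ and on $I_k$ coincide when the same seed is used.*

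*In the compact setting all these problems have compact sets.*

**Proof.** By inserting dummy calls and repeating outputs, we may assume that block 1 is called in odd rounds and block 2 in even rounds. This affects none of the events in Theorem 2.1, and we make this normalization throughout the section.

*The induction.* We construct decreasing compact convex sets $P_k,Q_k\subset\mathbb R^2$ and affine functions $a_j$ on $\mathbb R^2$, for odd $j$, with

$$a_j\ge0\ \text{ on }P_j,\qquad a_j\le1/j\ \text{ on }Q_j.\tag{2.2}$$

The problem $I_k$ has the sets

$$\mathcal X_1^k=\{(y,w)\in P_k\times W\mid \operatorname{dist}(w,K(h_j))\le a_j(y)\ \text{ for odd }j\le k\},\qquad \mathcal X_2^k=Q_k.\tag{2.3}$$

We also construct a point $z_k\in\operatorname{int}(P_k\cap Q_k)$, an affine function $\ell_k$ with unit gradient and $\ell_k(z_k)=0$, and decreasing events $G_k$ with $\Pr(G_{k-1}\setminus G_k)\le\delta2^{-k}$. On $G_k$ the following will hold:

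- (i) the first $k-1$ answers on $I_k$ equal those on $I_{k-1}$;
- (ii) among the first $k$ answers on $I_k$, every point $(y,w)$ from block 1 has $\ell_k(y)>0$, and every point $y'$ from block 2 has $\ell_k(y')<0$.

The sets, points and functions are not random.

Any problem (2.3) satisfying (2.2) and $P_k\cap Q_k\ne\emptyset$ is solvable, so the method is defined on it. Indeed, every pair in $(P_k\cap Q_k)\times K(h_k)$ is feasible. In the compact setting this suffices. In the unbounded setting $K(h_k)$ contains a point with $t=0$, which is optimal.

To start, let $P_0=Q_0$ be the unit disc, $z_0=0$, $\ell_0$ the first coordinate, and $G_0$ the whole probability space.

*Odd $k$: shrinking the sets.* Let $B_R$ be the closed disc of radius $R$ that lies in $\{\ell_{k-1}\ge0\}$ and touches the boundary line at $z_{k-1}$. Put

$$P_k=P_{k-1}\cap B_R,\qquad a_k=R\,\ell_{k-1},\qquad Q_k=Q_{k-1}\cap\{a_k\le1/k\}.$$

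Then (2.2) holds and $z_{k-1}\in P_k\cap Q_k$.

On $G_{k-1}$, the earlier points from block 2 have $a_k<0$, so they lie in $Q_k$. Each earlier point $(y,w)$ from block 1 has $\ell_{k-1}(y)>0$. Hence, for all large $R$,

$$y\in B_R\qquad\text{and}\qquad\operatorname{dist}(w,K(h_k))\le R\,\ell_{k-1}(y).$$

There are only finitely many earlier points. We can therefore fix $R$ so that all of them lie in the new sets, except on a part of $G_{k-1}$ of probability at most $\delta2^{-k-1}$. On the rest of $G_{k-1}$, property (P) gives (i).

*Odd $k$: moving the line.* If the $k$-th answer on $I_k$ is a point, let $p\in B_R$ be its $y$-component. For $z\in\partial B_R$, let $\ell^z$ be the affine function with unit gradient that vanishes at $z$ and is positive on $B_R\setminus\{z\}$. As $z\to z_{k-1}$, we have $\ell^z\to\ell_{k-1}$ pointwise.

The open set $O=\operatorname{int}(P_{k-1}\cap Q_k)$ contains $z_{k-1}$, and the distribution of $p$ has at most countably many atoms. Choose $z\in O\cap\partial B_R$ that is not an atom and is close to $z_{k-1}$. Then $\ell^z(p)>0$ almost surely whenever $p$ is defined. If $z$ is close enough, $\ell^z$ also has the required strict signs at the earlier points, except with probability $\delta2^{-k-2}$.

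Now put

$$\ell_k=\ell^z-\eta,\qquad z_k=z+\eta\nabla\ell^z.$$

For small $\eta>0$ we have $z_k\in O\cap\operatorname{int}B_R=\operatorname{int}(P_k\cap Q_k)$. The strict signs persist except with a further probability $\delta2^{-k-2}$. Removing the exceptional events from $G_{k-1}$ defines $G_k$.

*Even $k$.* Take the disc $B_R$ in $\{\ell_{k-1}\le0\}$, and put $P_k=P_{k-1}$ and $Q_k=Q_{k-1}\cap B_R$. The same choices of $R$, $z$ and $\eta$ apply, with the signs reversed and $O=\operatorname{int}(P_k\cap Q_{k-1})$.

At every stage the choices involve only $h_1,\dots,h_k$. We fix them once for each such finite sequence.

*The limit.* Let $I_\infty$ have the sets $\mathcal X_i=\bigcap_k\mathcal X_i^k$. By compactness, $Y=\bigcap_k(P_k\cap Q_k)$ is nonempty. By (2.2), every pair in $Y\times K(g)$ is feasible. Conversely, let $(y,w)$ be feasible. Then $y\in Y$, and for odd $j\ge n$,

$$\operatorname{dist}(w,K(h_n))\le\operatorname{dist}(w,K(h_j))\le a_j(y)\le1/j.$$

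Hence $w\in K(h_n)$ for all $n$, which proves assertion 1.

The event $\bigcap_kG_k$ has probability at least $1-\delta$. On it, (i) shows that a point returned in round $k$ on $I_k$ belongs to the corresponding set of every later problem, and thus to that of $I_\infty$. Property (P) and induction on $k$ give assertion 2. □

### 2.3 Outer approximations do not suffice

A *predictor* assigns to each $h\in\mathcal S$ the law $\Pr_h$ of a random sequence $\xi^k=(s^k,t^k)\in\mathbb R^2$. We require that

$$h\mapsto{\Pr}_h(\xi^k\in Z\text{ for }T\le k\le T')$$

be continuous for all $T\le T'$ and every Borel set $Z\subset\mathbb R^2$.

Let $E(Z)$ be the event that $\xi^k\in Z$ for all large $k$. For a target $g$ and a finite nondecreasing sequence $\sigma$ in $\mathcal H$, write $\sigma<g$ if every term of $\sigma$ is everywhere strictly below $g$. In that case, let $\mathcal S(\sigma,g)$ consist of the sequences in $\mathcal S$ that begin with $\sigma$ and whose terms are all strictly below $g$. This is a nonempty closed subset of $\mathcal S$.

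The next lemma transfers behavior on sequences that converge to $g$ to sequences that stop short of $g$. Category arguments of this kind are classical in the theory of ill-posed problems [23].

**Lemma 2.2** *Let $\sigma<g$, let $c\in\mathbb R$, and let $\mathcal Z$ be a countable family of Borel sets. Suppose that for each $h\in\mathcal S(\sigma,g)$ with $h\uparrow g$, some $Z\in\mathcal Z$ satisfies $\Pr_h(E(Z))>c$. Then there are $Z\in\mathcal Z$ and an extension $\sigma'<g$ of $\sigma$ such that*

$${\Pr}_h(E(Z))\ge c\qquad\text{for all }h\in\mathcal S(\sigma',g).$$

**Proof.** For $j\ge1$, consider the sequences having a term that is everywhere at least $g(s)-(1+s)/j$. They form an open subset of $\mathcal S(\sigma,g)$. This subset is dense, because a finite sequence ending in $f$ can be continued by

$$\max\{f(s),\ g(s)-(1+s)/j\},$$

which belongs to $\mathcal H$ and lies strictly below $g$. Hence the sequences with $h\uparrow g$ form a comeager subset of $\mathcal S(\sigma,g)$.

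By hypothesis, this comeager set is covered by the countably many sets

$$\{h\in\mathcal S(\sigma,g)\mid{\Pr}_h(\xi^k\in Z\text{ for all }k\ge T)\ge c\},\qquad Z\in\mathcal Z,\ T\in\mathbb N.$$

Each is closed, since the probability is an infimum of continuous functions of $h$. By Baire's theorem one of them has nonempty relative interior, and so contains some $\mathcal S(\sigma',g)$. □

**Lemma 2.3** *Define success for a target $g$ in one of the following ways:*

1. *in the compact setting, $\xi^k$ converges to a point of $M(g)$;*
2. *in the unbounded setting, $\limsup_k|t^k-\min g|<1$;*
3. *in the unbounded setting, $\{\xi^k\}$ is bounded and has a cluster point in $M(g)$.*

*For every predictor and every $\rho>0$, there are a target $g$ and a sequence $h\uparrow g$ for which success has probability less than $\rho$.*

**Proof.** Suppose that success always has probability at least $\rho$, and fix an integer $N>2/\rho$. For $n=0,\dots,N$ we construct a target $g_n$, a finite sequence $\sigma_n<g_n$ and a set $Z_n$ such that $E(Z_n)$ is disjoint from success for $g_n$, and

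$${\Pr}_h(E(Z_n))\ge n\rho/2\qquad\text{for all }h\in\mathcal S(\sigma_n,g_n).\tag{2.4}$$

For $n=N$ this is a contradiction. We always start from the one-term sequence $\sigma_0=(0)$, and (2.4) is trivial for $n=0$. We also always choose $g_{n+1}\le g_n$, so that a bound valid on $\mathcal S(\sigma_{n+1},g_n)$ remains valid on $\mathcal S(\sigma_{n+1},g_{n+1})$.

*Case 1.* We maintain that $J_n=\operatorname{argmin}g_n$ is an interval of positive length and that $Z_n=\{s\notin U_n\}$ for an open set $U_n\supset J_n$. Start with $g_0=1$ and $U_0=\mathbb R$.

Choose $N$ nonempty open intervals with disjoint closures inside $J_n$. Let $h\in\mathcal S(\sigma_n,g_n)$ with $h\uparrow g_n$. For one of these intervals, say $U$, the probability that $s^k$ converges to a point of $\overline U$ is at most $1/N<\rho/2$.

The event $E(\{s\notin U\})$ contains two disjoint events: $E(Z_n)$, and success with $\lim s^k\notin\overline U$. Its probability therefore exceeds $(n+1)\rho/2$. Lemma 2.2 gives one of the intervals, called $U_{n+1}$, and an extension $\sigma_{n+1}<g_n$ for which the required bound holds on $\mathcal S(\sigma_{n+1},g_n)$.

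Take a closed interval $J_{n+1}\subset U_{n+1}$ with distinct rational endpoints, and put

$$g_{n+1}(s)=g_n(s)-\eta+\eta\operatorname{dist}(s,J_{n+1}).$$

For small rational $\eta>0$, this is a target with $\sigma_{n+1}<g_{n+1}\le g_n$. Since $J_{n+1}\subset J_n$, its set of minimizers is $J_{n+1}$.

*Case 2.* Put $v_n=2(N+1-n)$ and $Z_n=\{t\ge v_n+1\}$. We maintain $\min g_n=v_n$, starting from $g_0=v_0$.

Both $E(Z_n)$ and success for $g_n$ are contained in $E(Z_{n+1})$, and they are disjoint. Lemma 2.2, with $\mathcal Z=\{Z_{n+1}\}$ and $c=(n+1)\rho/2$, therefore gives $\sigma_{n+1}$.

Let $f$ be the last term of $\sigma_{n+1}$. The function $g_n-f$ is continuous, positive and eventually constant. Hence $f+\eta\le g_n$ for some rational $\eta\in(0,1)$. Put

$$g_{n+1}=\max\{v_{n+1},\ f+\eta\}.$$

This is a target with minimum $v_{n+1}$, and $\sigma_{n+1}<g_{n+1}\le g_n$.

*Case 3.* Keep $v_n$ and $g_0$ as in Case 2. We maintain $\min g_n=v_n$ and $Z_n=\{s\le c_n\}$, where $c_n$ is an integer smaller than every minimizer of $g_n$. Start with $c_0=-1$.

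The increasing union of the events $E(\{s\le c\})$, over integers $c>c_n$, contains both $E(Z_n)$ and success for $g_n$. For $h\in\mathcal S(\sigma_n,g_n)$ with $h\uparrow g_n$, one of these events therefore has probability greater than $(n+1)\rho/2$. Lemma 2.2 gives $c_{n+1}\ge0$ and $\sigma_{n+1}$. With $f$ and $\eta$ as in Case 2, put

$$g_{n+1}(s)=\max\Big\{v_{n+1},\ f(s)+\eta,\ v_n-\frac{s}{c_{n+1}+1}\Big\}.$$

This target has minimum $v_{n+1}$ and satisfies $\sigma_{n+1}<g_{n+1}\le g_n$. Its third term exceeds $v_{n+1}$ for $s\le c_{n+1}$, so all its minimizers exceed $c_{n+1}$. □

### 2.4 Nonconvergence

**Proof of Theorem 2.1.** Use the compact setting for assertion 1 and the unbounded setting otherwise. Apply Lemma 2.1 with $\delta=\varepsilon/2$.

For $h\in\mathcal S$, let $\xi^k$ be the $w$-component of the $k$-th output on $I_k$, using one seed for all $k$. The law of $(\xi^1,\dots,\xi^k)$ depends only on $h_1,\dots,h_k$, so this defines a predictor. Lemma 2.3 with $\rho=\varepsilon/2$ gives $h\uparrow g$ for which it succeeds with probability less than $\varepsilon/2$.

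The problem $I_\infty$ is solvable, and the $w$-components of its solutions form $M(g)$. Outside an event of probability at most $\varepsilon/2$, the $w$-components of the outputs on $I_\infty$ are exactly the $\xi^k$. Each of the three assertions follows. □

**Remark 2.1** The proof uses the form of the subproblems only through property (P). In particular, ties may be broken in any fixed Euclidean norm. Since outputs need not be feasible, assertion 2 applies to arbitrary estimates of $\theta^*$: a method can report its estimate as the coordinate $t$.

## 3 The general case

The function

$$r(S)=\dim V_S+\dim V_{S^c}-\dim V_{\{1,\dots,m\}}$$

is symmetric and submodular. We use two classical results.

**Tutte's linking theorem** [22], for vectors. *Let $\mathcal E$ be a finite indexed family of vectors with disjoint subfamilies $\mathcal E_1,\mathcal E_2$. Let $d$ be the minimum of $\dim(\operatorname{span}\mathcal F\cap\operatorname{span}(\mathcal E\setminus\mathcal F))$ over all $\mathcal F$ with $\mathcal E_1\subset\mathcal F\subset\mathcal E\setminus\mathcal E_2$. Then some subfamily of $\mathcal E\setminus(\mathcal E_1\cup\mathcal E_2)$ spans a space $U$ such that the images of $\operatorname{span}\mathcal E_1$ and $\operatorname{span}\mathcal E_2$ modulo $U$ intersect in dimension $d$.*

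**The Gomory–Hu theorem** [13], for symmetric submodular functions [12]. *There is a tree on $\{1,\dots,m\}$ such that deleting any edge $\{i,j\}$ leaves two components $S,S^c$ with $r(S)=\kappa(i,j)$.*

### 3.1 Nonconvergence when $\kappa\ge2$

**Theorem 3.1** *Suppose that $\kappa(1,2)\ge2$. Append two zero columns to $A_1$, call the new variables $w=(s,t)$, and let $b=0$ and $\theta=t$. Then all three assertions of Theorem 2.1 hold for the problems (1.1) with these data.*

**Proof.** In each $V_i$ choose a family $\mathcal E_i$ of $2\dim V_i$ vectors, any $\dim V_i$ of which form a basis. Consider a partition of their disjoint union that separates $\mathcal E_1$ from $\mathcal E_2$. For each $i\ge3$, one side contains a basis of $V_i$. Moving all of $\mathcal E_i$ to that side enlarges neither span. The minimum in Tutte's theorem is therefore $\kappa(1,2)$.

We obtain $U=\sum_{i\ge3}U_i$, with subspaces $U_i\subset V_i$, such that $V_1$ and $V_2$ share a two-dimensional subspace modulo $U$. Lifting a basis of that subspace gives linear maps $T_i:\mathbb R^2\to\mathbb R^{n_i}$ such that, for the original matrices,

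$$\sum_{i=1}^mA_iT_i=0,\qquad \operatorname{range}(A_iT_i)\subset U\ \ (i\ge3),\qquad A_1T_1y\in U\ \Rightarrow\ y=0.\tag{3.1}$$

In particular, $T_1$ and $T_2$ are injective.

Let $B$ be the unit disc. In every problem constructed in Lemma 2.1, the variables $y$ and $y'$ lie in $B$. Given such a problem, define

$$\widehat{\mathcal X}_1=\{(T_1y,w)\mid(y,w)\in\mathcal X_1\},\qquad\widehat{\mathcal X}_2=T_2\mathcal X_2,\qquad\widehat{\mathcal X}_i=T_iB\ \ (i\ge3).$$

Modulo $U$, the coupling constraint reads $A_1T_1(y-y')=0$. By (3.1), it forces $y=y'$. Conversely, if $y=y'$, the constraint is met by taking $x_i=T_iy$ for $i\ge3$. The two problems therefore have the same feasible values of $w$.

A subproblem on block 1 or 2 pulls back to a subproblem of (2.1), with ties broken in a fixed Euclidean norm. Subproblems on the other blocks involve only fixed, known sets. A method for the new problems thus defines a method on all the problems used in Section 2. The proof of Theorem 2.1 and Remark 2.1 give the result. □

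### 3.2 An algorithm when $\kappa\le1$

Let $F$ be the feasible set of (1.1), let $\pi_i$ be the projection onto block $i$, and put

$$F_R=\{x\in F\mid\|x_i\|\le R\text{ for all }i\}.$$

We first perform a facial reduction, in the spirit of [6], using finitely many subproblems.

**Lemma 3.1** *If $\kappa\le1$ and $F\ne\emptyset$, the affine hulls $L_i=\operatorname{aff}\pi_iF$ can be found in finitely many rounds.*

**Proof.** Choose $x^0$ with $\sum_iA_ix_i^0=b$. Fix $R$ and consider the compact convex sets

$$C_j=\{A_j(x_j-x_j^0)\mid x_j\in\mathcal X_j,\ \|x_j\|\le R\}.$$

Root a Gomory–Hu tree at $i$. Let $S_j$ consist of $j$ and its descendants, and put

$$D_j=V_{S_j}\cap V_{S_j^c},\qquad N_j=D_j\cap\sum_{a\in S_j}C_a.$$

Since $\dim D_j\le1$, the set $N_j$ is empty, a point or a segment.

Suppose that $u_a\in C_a$ and $\sum_{a\in S_j}u_a\in D_j$. For a child $c$ of $j$, the partial sum $\sum_{a\in S_c}u_a$ belongs to $V_{S_c}$. It also belongs to $V_{S_j^c}+V_{S_j\setminus S_c}=V_{S_c^c}$. Hence it lies in $N_c$. Consequently,

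$$N_j=D_j\cap\Big(C_j+\sum_{c\text{ child of }j}N_c\Big).\tag{3.2}$$

We compute the $N_j$ from the leaves upward. If one is empty, then $F_R=\emptyset$. Otherwise, suppose the sets $N_c$ of the children of $j$ are known. Take a linear functional $e$ that is injective on $D_j$, and define

$$\psi_\pm(x_j)=\min\Big\{\pm e(d)\ \Big|\ d\in D_j,\ \ d-A_j(x_j-x_j^0)\in\sum_cN_c\Big\}$$

for $\|x_j\|\le R$, and $\psi_\pm=+\infty$ elsewhere. These are known closed convex functions. By (3.2), the two subproblems with $\tau=0$ and $\psi=\psi_\pm$ give the endpoints of $N_j$ or show that it is empty.

At the root, the same argument gives $\pi_iF_R=\mathcal X_i\cap\Pi_i$, where

$$\Pi_i=\Big\{x_i\ \Big|\ \|x_i\|\le R,\ \ -A_i(x_i-x_i^0)\in\sum_{c\text{ child of }i}N_c\Big\}$$

is a known compact convex set. One further round therefore tests whether $\pi_iF_R$ is empty, or minimizes a linear function over it.

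This determines the affine hull. Maintain a nonempty list of points of $\pi_iF_R$ and a list of vectors whose inner products are constant on it. Choose a nonzero vector orthogonal to the second list and to all differences of points in the first. Minimize and maximize its inner product. Either the vector joins the second list, or the new points enlarge the affine hull of the first. After at most $n_i$ steps no such vector remains, and the listed points span $\operatorname{aff}\pi_iF_R$.

Finally, try $R=1,2,\dots$ until $F_R\ne\emptyset$. Then $F_{R+1}$ contains a neighborhood in $F$ of a feasible point. Thus $\operatorname{aff}F_{R+1}=\operatorname{aff}F$, and $L_i=\operatorname{aff}\pi_iF_{R+1}$. □

**The method for $\kappa\le1$:**

**Step 1. The reduction step.** Compute $L_1,\dots,L_m$ by Lemma 3.1.

**Step 2. The splitting step.** With $A=(A_1,\dots,A_m)$, $\gamma>0$ and $\gamma\|A\|<1$, iterate

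$$\begin{aligned}x_i^{k+1}&=\operatorname{argmin}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\tfrac1{2\gamma}\|x_i-x_i^k\|^2\ \Big|\ x_i\in\mathcal X_i\cap L_i\Big\},\\ \lambda^{k+1}&=\lambda^k-\gamma\big(A(2x^{k+1}-x^k)-b\big).\end{aligned}\tag{3.3}$$

### 3.3 Convergence

**Theorem 3.2** *If $\kappa\le1$ and (1.1) is solvable, this deterministic decomposition method converges to a solution.*

**Proof.** The subproblems in (3.3) are strongly convex and have the form (1.2), with the indicator of $L_i$ included in $\psi$. Replacing $\mathcal X_i$ by $\mathcal X_i\cap L_i$ leaves $F$ unchanged.

Take $\bar x\in\operatorname{ri}F$. Then $\bar x_i\in\operatorname{ri}\pi_iF$. The sets $\pi_iF\subset\mathcal X_i\cap L_i$ have the same affine hull, so $\bar x_i\in\operatorname{ri}(\mathcal X_i\cap L_i)$. A convex program with finite optimal value, affine constraints and a feasible point in the relative interior of its domain has a multiplier [19, Theorem 28.2]. The reduced problem therefore has a saddle point.

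Iteration (3.3) is the primal-dual method of Chambolle and Pock. In finite dimensions it converges to a saddle point whenever one exists and $\gamma\|A\|<1$ [10, Theorem 1]. □

Appending zero columns does not change any $V_i$. Theorems 3.1 and 3.2 therefore prove Theorem 1.1.

## 4 Discussions

### 4.1 What remains possible for every coupling

Theorem 3.4 of [14] asserts boundedness, optimality of all cluster points and, under a rank condition, convergence. Theorem 3.1 shows that without multipliers no decomposition method can guarantee even the first two together. The second alone can be secured, and with at least one cluster point.

**Theorem 4.1** *For arbitrary $A_1,\dots,A_m$:*

1. *There is a deterministic decomposition method whose outputs, on every solvable problem, have at least one cluster point and have only solutions as cluster points.*
2. *There is a randomized decomposition method that converges to a solution of every solvable problem with positive probability. This probability depends on the problem.*

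**Proof.** Let $\mu_R=\min_{F_R}\theta$, with $\mu_R=+\infty$ if $F_R=\emptyset$. For positive integers $R$ and $k$, cover the ball $\{\|x_i\|\le R\}$ by finitely many compact convex subsets whose images under $A_i$ have diameter at most $1/(mk)$. Minimize $\theta_i$ over the part of $\mathcal X_i$ in each subset. Among the tuples of returned points with $\|Ax-b\|\le1/k$, let $x(R,k)$ have the least objective value, if there is such a tuple.

If $\mu_R<\infty$, the subsets containing the components of a minimizer over $F_R$ show that $x(R,k)$ exists and that $\theta(x(R,k))\le\mu_R$. Every cluster point as $k\to\infty$ lies in $F_R$. Hence $\theta(x(R,k))\to\mu_R$. If $\mu_R=\infty$, compactness shows that $x(R,k)$ does not exist for large $k$.

*Assertion 1.* Keep counters $c_R$, initially equal to one. At stage $k$, for each $R\le k$, output $x(R,k)$ and increase $c_R$ by one if both points below exist and

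$$\theta(x(R,k))\le\theta(x(R+1,k))+1/c_R.$$

In all other rounds repeat the last output.

A given $R$ produces infinitely many outputs if and only if $\mu_R=\mu_{R+1}<\infty$. In that case a minimizer over $F_R$ is a local, hence global, minimizer over $F$, so $\mu_R=\theta^*$. Every sufficiently large $R$ has this property, so the outputs have a bounded subsequence.

Now take any convergent subsequence of the outputs. After passing to a further subsequence, either $R$ is a constant that produces infinitely many outputs, or $R\to\infty$. In both cases the objective values are eventually at most $\theta^*$, and the residuals tend to zero. The limit is a solution.

*Assertion 2.* We slice the solution set by rational hyperplanes, as is done for convex sets in computable analysis [17]; see also [7]. Choose a set $\Lambda$ of coordinates such that the coordinate projection maps $\operatorname{aff}\mathcal X^*$ bijectively onto $\mathbb R^\Lambda$. The image of $\mathcal X^*$ has nonempty interior, so it contains a rational vector $q$. Exactly one solution satisfies $x_\Lambda=q$.

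Draw $(\Lambda,q,R)$ from a distribution that gives positive mass to each of the countably many triples. Add the separable constraints $x_\Lambda=q$ to the subproblems, and output $x(R,k)$ whenever it exists. With positive probability $(\Lambda,q)$ is as above and $R$ is large enough. The outputs then converge to that solution. □

Assertion 2 shows that "less than $\varepsilon$" in Theorems 2.1 and 3.1 cannot be replaced by "zero". The two methods serve only to mark this boundary and are not efficient.

### 4.2 Projection and bilevel methods

**Corollary 4.1** *Neither of the following classes admits a method, deterministic or randomized, that converges to a solution of every instance with a fixed positive probability:*

1. *minimizing a linear function over the nonempty intersection of two compact convex sets $C,D\subset\mathbb R^4$, given the exact projections onto $C$ and $D$;*
2. *minimizing a linear function over $\operatorname{argmin}f$, given exact values and gradients of $f$, where $f:\mathbb R^4\to\mathbb R$ is convex with a $2$-Lipschitz gradient and a nonempty compact set of minimizers.*

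**Proof.** In the compact setting of Section 2, take $C=\mathcal X_1$, $D=\mathcal X_2\times W$ and

$$f=\tfrac12\operatorname{dist}(\cdot,C)^2+\tfrac12\operatorname{dist}(\cdot,D)^2.$$

Then $\operatorname{argmin}f=C\cap D$. Each projection costs one round, and $f$ and $\nabla f$ are computed from the two projections. Either kind of method thus gives a decomposition method for the problems of Lemma 2.1, and the proof of Theorem 2.1 applies. □

For first-order bilevel methods, guarantees of the form $\operatorname{dist}(x^k,\mathcal X^*)\to0$, as in [21], therefore cannot be upgraded to convergence of $x^k$ by a change of algorithm alone.

### 4.3 Arbitrary local computation with finite messages

Two blocks also cannot avoid the obstruction by computing something other than minimizers, provided that they communicate digitally.

Suppose that agent $i$ knows $\mathcal X_i$ in (2.1) completely. The agents have independent random seeds and exchange finite binary strings, and agent 1 outputs $x^k$ after each exchange. Their local computations are unrestricted apart from measurability. In particular, when $\mathcal X_2=\{y\}$, we assume that the probability that agent 2 sends a given finite list of strings, on receiving a given list, is a Borel function of $y$.

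**Theorem 4.2** *For every such protocol and every $\varepsilon>0$, there is a solvable problem (2.1), with $\mathcal X_1$ compact and $\mathcal X_2$ a single point, on which the outputs converge to a solution with probability less than $\varepsilon$.*

**Proof.** Countably many Borel functions on the unit circle have continuous restrictions to a common dense $G_\delta$ set, and this set contains a Cantor set [16]. Let $Y$ be such a Cantor set for the message probabilities of agent 2. Identify $Y$ with $\{0,1\}^{\mathbb N}$.

Use the compact setting and enumerate $\mathcal H=\{f_0,f_1,\dots\}$. Read $y=0^{n_1}10^{n_2}1\cdots$ as the finite or infinite list $f_{n_1},f_{n_2},\dots$, and put

$$K_y=W\cap\bigcap_jK(f_{n_j}).$$

The set $\{(y,w)\mid y\in Y,\ w\in K_y\}$ is compact. Indeed, a listed function that excludes $w$ excludes a neighborhood of $w$, and it is also listed by all nearby points of $Y$. Let $\mathcal X_1$ be the convex hull of this set. Each $y\in Y$ is an extreme point of the unit disc, so the feasible values of $w$ for $\mathcal X_2=\{y\}$ form exactly $K_y$.

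With $\mathcal X_1$ fixed, the probability of each finite transcript is continuous in $y\in Y$. For a given number of exchanges there are countably many transcripts, and their probabilities sum to one. The law of the transcript is therefore continuous in total variation. Given the transcript, the law of the outputs of agent 1 does not depend on $y$.

The coding of a sequence $h\in\mathcal S$ as a point $y\in Y$ is continuous. Hence the $w$-components of the outputs form a predictor, and Case 1 of Lemma 2.3 completes the proof. □

## 5 Conclusions

Without further assumptions on the blocks, solvability suffices for some decomposition method to converge exactly when any two blocks can be separated by a cut carrying at most one scalar quantity. For all other couplings, the need for an additional hypothesis is not a defect of the ADM or of its contractive corrections. No choice of convex subproblems, step sizes, memory or randomization removes it. In the language of [4], a solution cannot be obtained by a single limit.

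The hard sets are defined by infinitely many constraints, and the lower bound uses two uncoupled variables. Our results therefore do not exclude convergent methods for finitely described classes, such as semidefinite programs, or for particular small block dimensions.
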